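\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cP}{\mathscr{P}}
\newcommand{\cR}{\mathscr{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\e}{\varepsilon}
\newcommand{\tx}{\tilde{x}}

\title{One-pass SGD on high-dimensional least squares:\\
general statistics and sharp pathwise coupling}
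\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One-pass stochastic gradient descent (SGD) on a least squares problem in
dimension $d$ is known to agree with a diffusion, homogenized SGD, on quadratic
statistics. Under the same hypotheses on the data, we prove that the agreement
extends to every statistic with bounded Hessian, with an error of essentially
$d^{-1/2}$. We also couple the two processes so that their entire trajectories
stay within Euclidean distance essentially $d^{-1/4}$. Both exponents are optimal
under these hypotheses. The data may have dependent coordinates and a degenerate
covariance. Below the convergence threshold the bounds hold for any polynomial
number of steps, provided that the problem is strongly convex or that the tail
hypotheses hold for the whitened data.
\end{abstract}

\section{Introduction}

When the number of samples is comparable to the dimension, the noise in
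stochastic gradient descent moves the iterate as far as the drift does. Limit
theorems in this regime usually follow a family of statistics whose equations of
motion close. For least squares, Collins-Woodfin and Paquette \cite{CP} used
quadratic statistics, and showed that these cannot tell one-pass SGD from a
certain diffusion.

In this article we remove the restriction to quadratics, with no loss in the rate
and no further hypothesis on the data. We then show that the diffusion
approximates the iterates themselves, and we find the optimal exponent for this
approximation.

\paragraph{One-pass SGD for least squares}
Let $(a_k,b_k)$, $1\le k\le n$, be independent copies of a pair
$(a,b)\in\RR^d\times\RR$. The population risk and its regularized version are
\[
 \cP(x)=\tfrac12\EE(a\cdot x-b)^2,\qquad \cR(x)=\cP(x)+\tfrac\delta2\|x\|^2 .
\]
Starting from a deterministic $x_0$, one-pass SGD is the recurrence
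\begin{equation}\label{eq:sgd}
 x_k=x_{k-1}+\frac\gamma d\,(r_ka_k-\delta x_{k-1}),\qquad r_k=b_k-a_k\cdot x_{k-1}.
\end{equation}
We write $K=\EE aa^T$. The symbol $\|\cdot\|$ denotes the Euclidean or operator
norm, $\|\cdot\|_{\HS}$ the Hilbert--Schmidt norm of a matrix or tensor, and
$\|\cdot\|_p$ the $L^p$ norm. The Orlicz norms are
$\|Z\|_{\psi_j}=\inf\{t:\EE e^{|Z|^j/t^j}\le2\}$.

\paragraph{Assumptions on the data and stepsize}
Fix $\e\in(0,\frac1{18})$ and $C_0\ge2$.

\begin{assumption}\label{a:model}
The labels are $b=a\cdot\tx+w$. Given $a$, the noise $w$ is centered, has variance
$\eta^2\geq 0$, and satisfies $\|w\|_{\psi_2}\le d^\e$. Moreover
$\|\tx\|,\|x_0\|\le d^\e$.
\end{assumption}

\begin{assumption}\label{a:cov}
We have $a=Du$, where $D$ is a deterministic symmetric matrix commuting with $K$.
With $\Sigma=\EE uu^T$, both $\|D\|$ and $\|\Sigma\|$ are at most $C_0$.
\end{assumption}

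\begin{assumption}\label{a:tails}
For all deterministic vectors $y$, matrices $A$ and $t\ge0$, we have
$\|u\cdot y\|_{\psi_2}\le d^\e\|y\|$ and
\[
 \PP\big(|u^TAu-\tr(\Sigma A)|\ge t\big)\le
 2\exp\Big(-\min\Big\{\frac{t^2}{d^{4\e}\|A\|_{\HS}^2},\frac{t}{d^{2\e}\|A\|}\Big\}\Big).
\]
\end{assumption}

\begin{assumption}\label{a:step}
The parameters $\gamma>0$ and $\delta\ge0$ are fixed, and $n\le d^{C_0}$.
\end{assumption}

The choice $D=I$ gives the data assumptions of \cite{CP}. The matrix $D$ serves
only to improve the bounds at long times. For instance, we may take $D=\sqrt K$
when $a=\sqrt K\,u$ and $u$ has iid standardized subgaussian entries.

Throughout, $d$ is large, and $C,c$ are positive constants depending only on
$C_0,\gamma,\delta,\e$. An event holds \emph{with overwhelming probability}
(w.o.p.) if its failure probability decays faster than every power of $d$. This
decay is always uniform over all quantities other than these four parameters.

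\paragraph{Homogenized SGD}
The diffusion of \cite{CP}, which goes back to the multi-pass model of
\cite{PPAP}, is
\begin{equation}\label{eq:hsgd}
 \dif X_t=-\gamma\nabla\cR(X_t)\dif t+\gamma\sqrt{\tfrac2d\cP(X_t)K}\dif B_t,
 \qquad X_0=x_0,
\end{equation}
where $B$ is a standard Brownian motion in $\RR^d$. Its coefficients are
Lipschitz, so it has a unique strong solution. Put $H=K+\delta I$ and
$S_t=e^{-\gamma tH}$. Let $m_t$ be the gradient flow,
$\dot m_t=-\gamma\nabla\cR(m_t)$ with $m_0=x_0$. The expected risk of $X$ is the
solution of the Volterra equation
\begin{equation}\label{eq:volterra}
 \Psi(t)=\cP(m_t)+\int_0^t\cK(t-s)\Psi(s)\dif s,
 \qquad \cK(t)=\frac{\gamma^2}d\tr(K^2S_{2t}).
\end{equation}
Replacing $\cP(X_t)$ by $\Psi(t)$ in \eqref{eq:hsgd} gives the Gaussian process
\begin{equation}\label{eq:Y}
 Y_t=m_t+\gamma\int_0^tS_{t-s}\sqrt{\tfrac2d\Psi(s)K}\dif B_s .
\end{equation}
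The time horizon $T=n/d$ enters our bounds through a single number. Let $\rho$
solve $\rho(t)=1+\int_0^t\cK(t-s)\rho(s)\dif s$, and set
\begin{equation}\label{eq:Lambda}
 \kappa=1+\int_0^T\|DS_t\|^2\dif t,\qquad \Lambda=\kappa\,\rho(T).
\end{equation}
Since $\cK\le C$, we always have $\Lambda\le e^{CT}$. Finally, we extend the norm
used for quadratics in \cite{CP} to all $q\in C^2(\RR^d)$:
\[
 \|q\|_{C^2}=\sup_x\|\nabla^2q(x)\|+\|\nabla q(0)\|+|q(0)| .
\]

\begin{theorem}\label{thm:main}
Suppose that Assumptions \ref{a:model}--\ref{a:step} hold and that
$\Lambda\le d^{1/8}$. For every $q$ with $\|q\|_{C^2}<\infty$, w.o.p.
\[
 \max_{0\le k\le n}|q(x_k)-q(X_{k/d})|
 \le\|q\|_{C^2}\,\Lambda^3(\log d)^C\,d^{-\frac12+6\e}.
\]
This holds under any coupling of the two processes, because both $q(x_k)$ and
$q(X_{k/d})$ are within such a distance of $\EE q(Y_{k/d})$.
\end{theorem}

\begin{theorem}\label{thm:coupling}
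Under the same hypotheses, the samples and the Brownian motion $B$ can be defined
on one probability space so that w.o.p.
\[
 \max_{0\le k\le n}\big(\|x_k-X_{k/d}\|+\|x_k-Y_{k/d}\|\big)
 \le\Lambda^2(\log d)^C\,d^{-\frac14+3\e}.
\]
Moreover, if $F:(\RR^d)^{n+1}\to\RR$ is $1$-Lipschitz for the norm
$\max_k\|z_k\|$, then $|F((x_k)_k)-\EE F((Y_{k/d})_k)|$ obeys the same bound w.o.p.
\end{theorem}

A single example shows that neither $\frac12$ nor $\frac14$ can be increased.

\begin{proposition}\label{prop:sharp}
There are models with $D=I$ and $n=d$, which satisfy Assumptions
\ref{a:model}--\ref{a:step} for every $\e>0$ once $d$ is large, and orthogonal
projections $\Pi$, such that in probability
\[
 \sqrt d\,\|\Pi x_d\|^2\to2c_*,\qquad \sqrt d\,\|\Pi X_1\|^2\to c_*,
 \qquad c_*=\tfrac14(1-e^{-1}).
\]
Hence under every coupling, with probability tending to one,
$\|x_d-X_1\|\ge cd^{-1/4}$ and the values of $q=\|\Pi\,\cdot\|^2$ differ by at
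least $cd^{-1/2}$.
\end{proposition}

\paragraph{Long training times}
The Volterra kernel has total mass
$\int_0^\infty\cK=\frac{\gamma}{2d}\tr(K^2H^+)$, where $H^+$ is the pseudoinverse.
Mass $1$ is the convergence threshold of \eqref{eq:volterra}, and mass at most
$1-\theta$ gives $\rho\le1/\theta$. If $H\succeq\theta I$, then $\kappa$ is
bounded. If $D=\sqrt K$, then $\|DS_t\|^2\le C/(1+t)$, so that
$\kappa\le C\log d$ whatever the spectrum. This gives the following.

\begin{corollary}\label{cor:long}
Suppose that Assumptions \ref{a:model}--\ref{a:step} hold, that
$\frac\gamma{2d}\tr(K^2H^+)\le1-\theta$ for a fixed $\theta>0$, and that either
$H\succeq\theta I$ or $D=\sqrt K$. Then the conclusions of Theorems
\ref{thm:main} and \ref{thm:coupling} hold for all $n\le d^{C_0}$ with $\Lambda$
replaced by $1$, and with constants that also depend on $\theta$.
\end{corollary}

\paragraph{Comparison to the quadratic case}
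The main theorem of \cite{CP} gives the bound
$\|q\|_{C^2}e^{Cn/d}d^{-1/2+9\e}$ for quadratic $q$ and $n\le d\log d/C$. As
$\Lambda\le e^{Cn/d}$, it is a special case of Theorem \ref{thm:main}. The new
statistics include the averages $\frac1d\sum_jh(\sqrt d\,x^j)$ of the coordinates
in any orthonormal basis, for $h''$ bounded. They also include the logistic risk
under any test distribution with bounded second moment matrix. Theorem
\ref{thm:coupling} adds nonsmooth statistics, such as the distance to an arbitrary
set, and statistics that depend on the whole trajectory.

Two derivatives are the borderline for a Taylor expansion. A step of SGD has
length about $d^{-1/2}$, so the second order terms of $d$ steps add up to order
one. A dimension-free bound on the third derivative would make the remainder
small. With only $\|q\|_{C^2}\le1$, the Hessian can change by order one within a
single step. We use instead the smoothing provided by the later steps, together
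with the fact that two independent samples are nearly orthogonal.

\paragraph{Discussion}
The comparison in \cite{CP} was extended in \cite{CPPS} to generalized linear and
multi-index models with Gaussian data, for functions of finitely many quadratic
forms. It was extended in \cite{GPFD} to diagonal linear networks, for Gaussian
data with diagonal covariance and statistics built from resolvents. Finite
families of summary statistics are treated in \cite{BGJ}, and their universality
in \cite{GJ}. Other limits describe the empirical law of the coordinates for
isotropic data \cite{WML}, the iterate as a function when the covariance is smooth
\cite{BGH}, and multi-pass dynamics through mean-field equations \cite{FW}. We are
not aware of an earlier comparison that covers all statistics with bounded Hessian.

Strong approximations of SGD, such as \cite{KW}, let the stepsize vanish in a
fixed dimension. General Gaussian couplings with explicit dependence on $d$ stop
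just short of our regime. For a normalized sum of $n$ iid centered vectors of norm
$O(\sqrt d)$, Zhai \cite{Zhai} bounds the Wasserstein distance to the Gaussian by
$O(d\log n/\sqrt n)$. At $n\asymp d$ this is no smaller than the norm of the
Gaussian itself. The bounds for sums, partial sum processes and martingales in
\cite{EMZ,MS,CMU1,CMU2} meet the same barrier.

Several ingredients of our proof are borrowed. The stopping time and the
martingale treatment of quadratics follow \cite{CP}. Lindeberg replacement at the
level of densities, with the error computed from two independent copies of an
increment, is the strategy of \cite{Zhai}; the two-copy identity is also classical
in testing \cite{IS}. Turning a density into a coupling by a Girsanov drift is an
idea of F\"ollmer \cite{Fol}, see also \cite{Leh}. The main new steps are the
two-copy estimate of Lemma \ref{lem:overlap}, which needs Gaussian smoothing of
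total variance only about $d^{-1/2}$, and its use to couple all times at once.

The example in Proposition \ref{prop:sharp} has an ill-conditioned covariance. We
do not claim that $\frac14$ is the optimal exponent when $K$ is well conditioned
or when $D=\sqrt K$.

\paragraph{Organization}
Section \ref{sec:main} deduces both theorems from four lemmas. Section
\ref{sec:errors} proves these lemmas and Proposition \ref{prop:sharp}.

\section{Main steps of the proof}\label{sec:main}

We use the scales
\begin{equation}\label{eq:scales}
 \ell=\log d,\quad L=d^\e,\quad R^2=\ell\Lambda L^2,\quad M=\ell LR,\quad
 \sigma^2=\frac{\ell\Lambda L^2M^2}{\sqrt d}=\frac{\ell^4\Lambda^2L^6}{\sqrt d}.
\end{equation}
Here $R$ will bound the iterates, $M$ will bound the residuals, and $\sigma^2$ is
the total variance of the smoothing. We write $f\lesssim g$ for $f\le\ell^Cg$.
Since $\kappa\le\Lambda$, it suffices to prove Theorems \ref{thm:main} and
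\ref{thm:coupling} with errors $\lesssim\kappa\sigma^2$ and
$\lesssim\kappa\sigma$ respectively.

Put $t_k=k/d$, $S=S_{1/d}$ and $\omega_j=\|DS^j\|^2$. Then $\omega_j\le C$ and
$\frac1d\sum_{j\le n}\omega_j\le C\kappa$. As $K=D\Sigma D$, we also have
$\|KS_{2t}\|\le C\|DS_t\|^2$. The covariance of $Y_t$ given $Y_s$ is
\[
 \Gamma_{s,t}=\frac{2\gamma^2}d\int_s^t\Psi(v)KS_{2(t-v)}\dif v .
\]
On $[0,T]$ we have the deterministic bounds
\begin{equation}\label{eq:det}
 \|m_t-\tx\|\le4L,\qquad
 \Psi(t)+|\Psi'(t)|+d\|\Gamma_{0,t}\|+\kappa\sigma^2\le CR^2/\ell .
\end{equation}
Indeed, $m_t=x^*+S_t(x_0-x^*)$ with $x^*=H^+K\tx$ and $\|x^*\|\le L$. By
iteration, any bounded $f$ with $f\le A+\cK*f$ on an interval $[0,t]\subset[0,T]$,
for a constant $A\geq0$, satisfies $f\le A\rho(T)$ there. Thus
$\Psi\le CL^2\rho(T)$, which also bounds $\Gamma_{0,t}$. The bound on $\Psi'$
follows by differentiating \eqref{eq:volterra}, because $\cK$ is decreasing and
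$\cK(0)\le C$. Finally,
$\kappa\sigma^2\le\Lambda L^2\cdot\ell^4\Lambda^2L^4d^{-1/2}$ and
$\Lambda^2L^4\le d^{17/36}$.

Say that $x$ is \emph{good at time $t$} if $\|x-\tx\|<R$ and
$|\cP(x)-\Psi(t)|<\sigma^2$. Let $\tau\ge1$ be the first $k\le n$ for which $x_k$
is not good at time $t_k$, with $\tau=\infty$ if there is none. Let $\cF_i$ be
generated by the first $i$ of the iid pairs $(u_j,w_j)$, and write $\EE_i$ for
expectation given $\cF_i$. Set $\psi_i=2d\int_{t_{i-1}}^{t_i}\Psi(s)\dif s$, so
that $\psi_i\le R^2$. We truncate the residuals, and continue them past $\tau$, by
defining
\[
 \bar r_i=\mathbf 1\{\|u_i\|^2\le(C_0+1)d\}\cdot
 \begin{cases}r_i\mathbf 1\{|r_i|\le M\},&i\le\tau,\\ \sqrt{\psi_i},&i>\tau.\end{cases}
\]
The corresponding increments and accumulated noise are
\[
 \xi_i=\frac\gamma d\big(\bar r_iu_i-\EE_{i-1}\bar r_iu_i\big),\qquad
 N_k=\sum_{i=1}^kS^{k-i}D\xi_i .
\]
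The Gaussian counterpart of $\xi_i$ is a vector $g_i\sim\mathcal N(0,G_i)$, where
\[
 G_i=\frac{2\gamma^2}d\int_{t_{i-1}}^{t_i}\Psi(s)\,S_{t_i-s}\Sigma S_{t_i-s}\dif s,
 \qquad\text{so that}\qquad DG_iD=\Gamma_{t_{i-1},t_i}.
\]

The first three lemmas control the martingale terms, the stopping time and the
diffusion.

\begin{lemma}\label{lem:mart}
Fix $k\le n$ and put $y_i=S^{k-i}N_i$. Let $f_1,\dots,f_k$ be deterministic $C^2$
functions with $\sup\|\nabla^2f_i\|\le C$ and $\|\nabla f_i(0)\|\le CR$. Then w.o.p.
\[
 \Big|\sum_{i=1}^k\mathbf 1\{\|N_{i-1}\|\le2R\}\big(f_i(y_i)-\EE_{i-1}f_i(y_i)\big)\Big|
 \le C\ell M^2\sqrt{\kappa/d}.
\]
\end{lemma}

\begin{lemma}\label{lem:stop}
W.o.p., $\tau=\infty$ and for all $k\le n$ we have $\|N_k\|\le2R$ and
$\|x_k-m_{t_k}-N_k\|\le CR/d$.
\end{lemma}

\begin{lemma}\label{lem:hsgd}
Let $X$ and $Y$ be driven by the same $B$, and let $\|q\|_{C^2}\le1$. W.o.p., for
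all $k\le n$,
\[
 |q(X_{t_k})-\EE q(Y_{t_k})|\lesssim\kappa\sigma^2,\qquad
 \|X_{t_k}-Y_{t_k}\|\lesssim\kappa\sigma .
\]
\end{lemma}

The fourth lemma, which is the key one, replaces $\xi_i$ by $g_i$. It does so in
the presence of the Gaussian noise of the later steps and of a small isotropic
noise, both pulled back to time $t_i$. For $0\le i\le n$, let
$W^i=(W^i_k)_{i\le k\le n}$ denote a centered Gaussian sequence with independent
increments and
\[
 \Cov W^i_k=V_{ik}:=S^{-2(k-i)}\Big(\frac{\sigma^2}dI+\Gamma_{t_i,t_k}\Big).
\]
These matrices increase with $k$. Since $S^2V_{i-1,k}=DG_iD+V_{ik}$, we have
\begin{equation}\label{eq:W}
 (SW^{i-1}_k)_{k\ge i}\overset{\text{law}}{=}(Dg_i+W^i_k)_{k\ge i}
\end{equation}
when $g_i$ and $W^i$ are independent. The cost of a replacement is measured by
\[
 \varphi_{ik}=1+\frac{\psi_i}{\sigma^2+\frac1d\sum_{j=i}^k\psi_j}.
\]
Comparing a sum with an integral, and using $n\le d^{C_0}$, we get
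\begin{equation}\label{eq:sum}
 \frac1d\sum_{i=1}^k\omega_{k-i}\varphi_{ik}
 \le C\kappa+C\log\Big(1+\frac{1}{d\sigma^2}\sum_{j=1}^k\psi_j\Big)\lesssim\kappa .
\end{equation}

\begin{lemma}\label{lem:swap}
Fix $1\le i\le n$, condition on $\cF_{i-1}$, and let $\xi_i,g_i,W^i$ be
independent. The following hold uniformly in the conditioning.
\begin{enumerate}
\item[(i)] For $i\le k\le n$ and $F\in C^2(\RR^d)$ with bounded Hessian,
\[
 |\EE F(D\xi_i+W^i_k)-\EE F(Dg_i+W^i_k)|
 \lesssim\frac{\sigma^2\varphi_{ik}}d\,\sup_z\|D\nabla^2F(z)D\| .
\]
\item[(ii)] There is a coupling $(Z,\tilde Z)$ of the laws of
$(D\xi_i+W^i_k)_{k\ge i}$ and $(Dg_i+W^i_k)_{k\ge i}$, depending measurably on the
conditioning, under which w.o.p.
\[
 \|S^{k-i}(Z_k-\tilde Z_k)\|\lesssim\frac{\sigma\,\omega_{k-i}\varphi_{ik}}d
 \qquad\text{for all }i\le k\le n .
\]
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
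Assume $\|q\|_{C^2}\le1$. By Lemma \ref{lem:hsgd} and a union bound, it suffices
to compare $q(x_k)$ with $\EE q(Y_{t_k})$ for a fixed $k$. Put
\[
 f_i(y)=\EE\,q(m_{t_k}+y+S^{k-i}W^i_k),\qquad y_i=S^{k-i}N_i=y_{i-1}+S^{k-i}D\xi_i .
\]
Convolution with $\mathcal N(0,\sigma^2I/d)$ changes $q$ by at most $\sigma^2/2$.
Hence $|f_0(0)-\EE q(Y_{t_k})|\le\sigma^2$, and by Lemma \ref{lem:stop},
$|f_k(y_k)-q(x_k)|\le\sigma^2$ w.o.p. Now write
\[
 f_k(y_k)-f_0(0)=\sum_{i=1}^k\big(f_i(y_i)-\EE_{i-1}f_i(y_i)\big)
 +\sum_{i=1}^k\big(\EE_{i-1}f_i(y_i)-f_{i-1}(y_{i-1})\big).
\]
By \eqref{eq:det}, the $f_i$ satisfy the hypotheses of Lemma \ref{lem:mart}.
Together with Lemma \ref{lem:stop}, this bounds the first sum by $\sigma^2$ w.o.p.
By \eqref{eq:W}, the $i$-th term of the second sum is the difference in Lemma
\ref{lem:swap}(i) for $F(z)=q(m_{t_k}+y_{i-1}+S^{k-i}z)$. Here
$\|D\nabla^2FD\|\le\omega_{k-i}$, so the second sum is $\lesssim\kappa\sigma^2$ by
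\eqref{eq:sum}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:coupling}]
On an extension of the space carrying the samples, we construct
$W^n,W^{n-1},\dots,W^0$ in turn, so that $W^i$ has the law above and is
independent of $\cF_i$. Take $W^n$ independent of the samples.

Suppose that $W^i$ has been constructed. Given $\cF_{i-1}$, the sequence
$Z=(D\xi_i+W^i_k)_{k\ge i}$ has the first marginal of the coupling in Lemma
\ref{lem:swap}(ii). Use new randomness to draw $\tilde Z$ from its conditional law
given $Z$ under that coupling, and set $W^{i-1}_k=S^{-1}\tilde Z_k$ for $k\ge i$.
The law of $\tilde Z$ given $\cF_{i-1}$ is the deterministic law in \eqref{eq:W},
so $\tilde Z$ is independent of $\cF_{i-1}$. Finally, draw $W^{i-1}_{i-1}$ from its
Gaussian conditional law given $(W^{i-1}_k)_{k\ge i}$. This completes the
induction.

The sequences now telescope:
\[
 N_k+W^k_k-S^kW^0_k=\sum_{i=1}^kS^{k-i}\big(D\xi_i+W^i_k-SW^{i-1}_k\big).
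\]
By Lemma \ref{lem:swap}(ii) and \eqref{eq:sum}, w.o.p. the right side has norm
$\lesssim\kappa\sigma$ for all $k$.

The sequence $(S^kW^0_k)_k$ has the law of $(Y_{t_k}-m_{t_k}+S^k\tilde W_k)_k$,
where $\tilde W$ is a centered Gaussian sequence with independent increments,
independent of $B$, with $\Cov\tilde W_k=\sigma^2S^{-2k}/d$. Draw $(B,\tilde W)$
from its conditional law given this sequence, so that the two sequences are equal,
and define $X$ from $B$. Both $W^k_k$ and $S^k\tilde W_k$ have law
$\mathcal N(0,\sigma^2I/d)$, and so have norm at most $2\sigma$ w.o.p. Lemmas
\ref{lem:stop} and \ref{lem:hsgd} now give the first assertion.

For the second, $F((Y_{t_k})_k)$ is a function of a standard Gaussian vector with
Lipschitz constant at most $\max_k\|\Gamma_{0,t_k}\|^{1/2}\le R/\sqrt d$. By
Gaussian concentration it is within $\ell R/\sqrt d\le\sigma$ of its mean w.o.p.
\end{proof}

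\section{Bounding the errors}\label{sec:errors}

We use two standard martingale bounds. A martingale started at $0$, whose
increments have conditional $\psi_2$ norms at most deterministic numbers $c_i$,
exceeds $t$ in modulus at a given time with probability at most
$2\exp(-ct^2/\sum c_i^2)$. A continuous martingale started at $0$, with quadratic
variation at most $v$, ever exceeds $t$ in modulus with probability at most
$2e^{-t^2/2v}$.

\subsection{Moments of one increment}

In this subsection we condition on $\cF_{i-1}$ and drop the index $i$. Assumption
\ref{a:tails} gives
\[
 \|u^TAu-\tr(\Sigma A)\|_2\le CL^2\|A\|_{\HS},\qquad
 \PP\big(\|u\|^2>(C_0+1)d\big)\le2e^{-d^{1-4\e}} .
\]
If $i\le\tau$, then $r=w-a\cdot(x_{i-1}-\tx)$ has $\|r\|_{\psi_2}\le CLR$, so
$\PP(r\ne\bar r)\le Ce^{-c\ell^2}$. By Cauchy--Schwarz, both
$\|\EE(r-\bar r)u\|$ and $|\EE\bar r^2-2\cP(x_{i-1})|$ are then smaller than every
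power of $d$. Using the definition of $\tau$ and the bound on $\Psi'$, we find
that, whether or not $i\le\tau$,
\begin{equation}\label{eq:xi}
 |\bar r|\le M,\qquad|\EE\bar r^2-\psi|\le3\sigma^2,\qquad
 \|\xi\|\le\frac{CM}{\sqrt d},\qquad\|\xi\cdot y\|_{\psi_2}\le\frac{CML}d\|y\| .
\end{equation}
Let $\mu=\EE\bar ru$, so that $\|\mu\|\le CM$. For any matrix $A$,
\[
 \frac{d^2}{\gamma^2}\xi^TA\xi-\bar r^2\tr(\Sigma A)
 =\bar r^2\big(u^TAu-\tr(\Sigma A)\big)-\bar r\,u^T(A+A^T)\mu+\mu^TA\mu .
\]
Bounding each term in $L^2$ yields
\begin{equation}\label{eq:quad}
 \Big\|\xi^TA\xi-\frac{\gamma^2}{d^2}\bar r^2\tr(\Sigma A)\Big\|_2
 \le\frac{CL^2M^2}{d^2}\|A\|_{\HS}.
\end{equation}
Taking expectations and optimizing over $A$, we obtain
\begin{equation}\label{eq:cov}
 \Big\|\Cov\xi-\frac{\gamma^2}{d^2}\EE[\bar r^2]\,\Sigma\Big\|_{\HS}\le\frac{CL^2M^2}{d^2}.
\end{equation}
Finally,
$\EE[\bar r^2\,\xi\cdot y]=\frac\gamma d\EE[(\bar r^2-\EE\bar r^2)\,\bar r\,u\cdot y]$,
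and so Cauchy--Schwarz gives
\begin{equation}\label{eq:third}
 |\EE[\bar r^2\,\xi\cdot y]|\le\frac{CM^2}d\sqrt{\psi+\sigma^2}\,\|\Sigma^{1/2}y\| .
\end{equation}

\subsection{Martingale terms and the stopping time}

\begin{proof}[Proof of Lemma \ref{lem:mart}]
Let $h=S^{k-i}D\xi_i$. If $\|N_{i-1}\|\le2R$, then
$\|\nabla f_i(y_{i-1})\|\le CR$ and
\[
 f_i(y_i)-f_i(y_{i-1})=\nabla f_i(y_{i-1})\cdot h+O(\|h\|^2).
\]
By \eqref{eq:xi} and $RL\le M$, this has conditional $\psi_2$ norm at most
$C\sqrt{\omega_{k-i}}\,M^2/d$, and the same holds after centering. The squares of
these norms sum to at most $C\kappa M^4/d$.
\end{proof}

The next lemma is deterministic. It will close the stopping argument for both SGD
and the diffusion.

\begin{lemma}\label{lem:close}
Let $k_0\le n$, and let $z_0,\dots,z_{k_0}$ satisfy $\|z_k-\tx\|\le R$ for
$k<k_0$. Suppose that for all $k\le k_0$, and for both $q=\cP$ and
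$q=\|\cdot-\tx\|^2$,
\begin{equation}\label{eq:close}
 q(z_k)-\EE q(Y_{t_k})=\frac{\gamma^2}d\int_0^{t_k}
 \tr\big(\nabla^2q\,KS_{2(t_k-s)}\big)\big(\cP(z_{\lfloor sd\rfloor})-\Psi(s)\big)\dif s
 +O\Big(\frac{\kappa L^2M^2}{\sqrt d}\Big).
\end{equation}
Then $|\cP(z_{k_0})-\Psi(t_{k_0})|\le C\sigma^2/\ell$ and
$\|z_{k_0}-\tx\|^2\le CR^2/\ell$.
\end{lemma}

\begin{proof}
Let $\Delta(t)=|\cP(z_{\lfloor td\rfloor})-\Psi(t)|$, which is at most $CR^2$ for
$t<t_{k_0}$. For $t\le t_{k_0}$, apply \eqref{eq:close} with $q=\cP$ and
$k=\lfloor td\rfloor$, noting that $\EE\cP(Y_s)=\Psi(s)$ by \eqref{eq:volterra}.
Replacing $t_k$ by $t$ in $\Psi$ and in the kernel costs $O(R^2/d)$. This follows
from \eqref{eq:det} and from
$\int_0^{t_k}(\cK(t_k-s)-\cK(t-s))\dif s\le\cK(0)/d$. Thus
$\Delta\le C\kappa L^2M^2/\sqrt d+\cK*\Delta$ on $[0,t_{k_0}]$, and so
\[
 \Delta\le C\Lambda L^2M^2/\sqrt d=C\sigma^2/\ell .
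\]
Inserting this in \eqref{eq:close} for the second choice of $q$ gives
$\|z_{k_0}-\tx\|^2\le\EE\|Y_{t_{k_0}}-\tx\|^2+C\kappa\sigma^2$. We conclude by
\eqref{eq:det}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:stop}]
The recurrence \eqref{eq:sgd} can be written as
\[
 x_i-x^*=\Big(I-\frac\gamma dH\Big)(x_{i-1}-x^*)+\frac\gamma dD\big(r_iu_i-\EE_{i-1}r_iu_i\big).
\]
W.o.p., $r_i=\bar r_i$ for all $i\le\tau\wedge n$. The last term then differs from
$D\xi_i$ by less than every power of $d$. Moreover,
\[
 \sum_{j\ge0}\Big\|S^j\Big(I-\frac\gamma dH-S\Big)\Big\|
 \le\frac C{d^2}\sum_{j\ge0}\|H^2S^j\|\le\frac C{d^2}\sum_{j\ge0}(1+t_j)^{-2}\le\frac Cd .
\]
Hence $\|x_k-m_{t_k}-N_k\|\le CR/d$ for $k\le\tau\wedge n$. In particular
$\|N_k\|\le2R$ when also $k<\tau$.

It remains to check \eqref{eq:close} for $z_k=x_k$ and $k_0=\tau\wedge n$. Lemma
\ref{lem:close} then shows that $x_{k_0}$ is good, so that $\tau=\infty$. Let $q$
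be either quadratic and let $k\le k_0$. Replacing $x_k$ by $m_{t_k}+N_k$ changes
$q$ by $O(R^2/d)$. Apply Lemma \ref{lem:mart} with $f_i=q(m_{t_k}+\cdot)$, and a
union bound over $k$. We get w.o.p.
\[
 q(x_k)=q(m_{t_k})+\frac12\sum_{i=1}^k
 \tr\big(DS^{k-i}\,\nabla^2q\,S^{k-i}D\ \EE_{i-1}\xi_i\xi_i^T\big)
 +O\big(\ell M^2\sqrt{\kappa/d}\big).
\]
The matrix multiplying $\EE_{i-1}\xi_i\xi_i^T$ has Hilbert--Schmidt norm at most
$C\sqrt d\,\omega_{k-i}$. By \eqref{eq:cov}, the middle term is therefore
\[
 \frac{\gamma^2}{d^2}\sum_{i=1}^k\tr\big(\nabla^2q\,KS^{2(k-i)}\big)\cP(x_{i-1})
 +O\big(\kappa L^2M^2/\sqrt d\big).
\]
Up to $O(\kappa R^2/d)$, this sum equals
$\frac{\gamma^2}d\int_0^{t_k}\tr(\nabla^2q\,KS_{2(t_k-s)})\cP(x_{\lfloor sd\rfloor})\dif s$.
Subtracting $\EE q(Y_{t_k})=q(m_{t_k})+\frac12\tr(\nabla^2q\,\Gamma_{0,t_k})$
gives \eqref{eq:close}.
\end{proof}

\subsection{Errors for homogenized SGD}

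\begin{proof}[Proof of Lemma \ref{lem:hsgd}]
Let $\vartheta$ be the minimum of $T$ and the first time at which $X$ is not good.
Consider any $q\in C^2$ with $\sup\|\nabla^2q\|\le C$ and
$\|\nabla q(0)\|\le CR$. This includes the two quadratics of Lemma
\ref{lem:close}. Fix $t=t_k$ and let $\Phi(s,x)=\EE[q(Y_t)\mid Y_s=x]$, which
solves the backward equation of $Y$. On the event $t\le\vartheta$, It\^o's formula
gives
\begin{equation}\label{eq:ito}
\begin{split}
 q(X_t)-\EE q(Y_t)={}&\frac{\gamma^2}d\int_0^t\tr\big(K\nabla^2\Phi(s,X_s)\big)
 \big(\cP(X_s)-\Psi(s)\big)\dif s\\
 &+\gamma\int_0^{t\wedge\vartheta}\nabla\Phi(s,X_s)^T\sqrt{\tfrac2d\cP(X_s)K}\dif B_s .
\end{split}
\end{equation}
Here $\nabla\Phi=S_{t-s}\EE[\nabla q(Y_t)\mid Y_s=x]$ and
$\nabla^2\Phi=S_{t-s}\EE[\nabla^2q(Y_t)\mid Y_s=x]S_{t-s}$. The stochastic
integral thus has quadratic variation at most $C\kappa R^4/d$, and it is
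$O(\ell R^2\sqrt{\kappa/d})$ w.o.p.

Before $\vartheta$, the process $q(X_s)$ has drift $O(R^2)$, and its quadratic
variation grows at rate $O(R^4/d)$. So w.o.p. it oscillates by $O(\ell R^2/d)$ on
each interval $[t_k,t_{k+1}]\cap[0,\vartheta]$. For the two quadratics,
\eqref{eq:ito} therefore gives \eqref{eq:close} with $z_k=X_{t_k}$ and
$k_0=\lfloor\vartheta d\rfloor$. Lemma \ref{lem:close} and the oscillation bound
show that $X_\vartheta$ is good at time $\vartheta$. By continuity, $\vartheta=T$
w.o.p.

For general $q$, the first integral in \eqref{eq:ito} is now $O(\kappa\sigma^2)$.
This proves the first bound. For the second, write
\[
 X_t-Y_t=\gamma\int_0^t\big(\sqrt{\cP(X_s)}-\sqrt{\Psi(s)}\big)\,S_{t-s}\sqrt{\tfrac2dK}\dif B_s .
\]
Fix $t$, stop the integral at $\vartheta$, and use
$(\sqrt{\cP}-\sqrt\Psi)^2\le|\cP-\Psi|\le\sigma^2$. Each coordinate then has
quadratic variation at most $C\kappa\sigma^2/d$. A union bound over the
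coordinates and over $t=t_k$ finishes the proof.
\end{proof}

\subsection{The overlap of two independent increments}

In this subsection and the next we fix $i$, condition on $\cF_{i-1}$, and write
$\xi,g,G,\psi$ for $\xi_i,g_i,G_i,\psi_i$. For $k\ge i$ put
\[
 U_k=V_{ik}+DGD=S^{-2(k-i)}\Big(\frac{\sigma^2}dI+\Gamma_{t_{i-1},t_k}\Big),
 \qquad Q_k=DU_k^{-1}D .
\]
When $k$ is fixed we write $U,Q,\omega,\varphi$ for
$U_k,Q_k,\omega_{k-i},\varphi_{ik}$. The matrix $U$ is a function of $K$, and
\[
 U\succeq\frac{\sigma^2}dS^{-2(k-i)},\qquad
 U\succeq\frac1d\Big(\sigma^2I+\frac cd\sum_{j=i}^k\psi_j\,K\Big).
\]
Since $\Sigma Q$ and $KU^{-1}$ have the same eigenvalues and $\|K\|\le C$, it
follows that
\begin{equation}\label{eq:Q}
 \|Q\|\le\frac{\omega d}{\sigma^2},\qquad
 (\psi+\sigma^2)\,\|Q^{1/2}\Sigma Q^{1/2}\|\le Cd\varphi .
\end{equation}

The discrepancy between $\xi$ and $g$ is encoded by the complex vector
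$\zeta=\xi+\sqrt{-1}\,g$. Dot products of complex vectors are bilinear, with no
conjugation. As $\zeta$ and $\bar\zeta$ have the same law, the tensors
$h_j=\EE\zeta^{\otimes j}$ are real. The first three are
\[
 h_1=0,\qquad h_2=\Cov\xi-G,\qquad h_3=\EE\xi^{\otimes3}.
\]
Let $\zeta'$ be an independent copy of $\zeta$, and put $J=\zeta^TQ\zeta'$ and
$p=\ell^2$. Both parts of Lemma \ref{lem:swap} will follow from a bound on
\begin{equation}\label{eq:beta}
 \beta_k=\EE\big[(\zeta\cdot\zeta')^2e^{pJ}\big]
 =\sum_{j\ge0}\frac{p^j}{j!}\big\|\big(I\otimes I\otimes(Q^{1/2})^{\otimes j}\big)h_{j+2}\big\|_{\HS}^2 .
\end{equation}

\begin{lemma}\label{lem:overlap}
We have $\|pJ\|_{\psi_1}\le Cp/L$, so that \eqref{eq:beta} converges absolutely.
Moreover $\beta_k\lesssim\sigma^4\varphi^2d^{-3}$.
\end{lemma}

\begin{proof}
We first claim that, for every real matrix $A$,
\[
 \|\zeta^TA\zeta'\|_{\psi_1}\le\alpha\|A\|,\qquad
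 \alpha=\frac{CLM^2}{d^{3/2}}\le\frac{C\sigma^2}{Ld}.
\]
For the terms $\xi^TA\xi'$ and $\xi^TAg'$, condition on $\xi$ and use
\eqref{eq:xi} and $\|G\|\le CR^2/d^2$. The term $g^TA\xi'$ is symmetric to the
latter. The Gaussian form $g^TAg'$ has $\psi_1$ norm at most
$C\|G^{1/2}AG^{1/2}\|_{\HS}\le C\sqrt d\,\|G\|\|A\|$. This proves the claim. With
\eqref{eq:Q}, it gives the bound on $pJ$.

We now bound the terms $j=0$, $j=1$ and $j\ge2$ of \eqref{eq:beta} separately.

\emph{The term $j=0$.} By \eqref{eq:xi}, \eqref{eq:cov} and the definition of $G$,
both $\Cov\xi$ and $G$ are within $C\sigma^2d^{-3/2}$ of $\gamma^2\psi\Sigma/d^2$
in Hilbert--Schmidt norm. Hence $\|h_2\|_{\HS}^2\le C\sigma^4d^{-3}$. Together
with \eqref{eq:Q}, the same approximation shows that
\begin{equation}\label{eq:J}
 \|J\|_2=\|Q^{1/2}(\Cov\xi+G)Q^{1/2}\|_{\HS}\le C\varphi/\sqrt d .
\end{equation}

\emph{The term $j=1$.} Let $z=Q^{1/2}\xi$. Then $\EE\|z\|^2\le C\varphi$ by
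\eqref{eq:J}. We estimate the norm of $\EE[\xi\otimes\xi\otimes z]$ by duality.
Take matrices $A_1,\dots,A_d$ with $\sum_l\|A_l\|_{\HS}^2=1$. The vector $y$ with
entries $y_l=\tr(\Sigma A_l)$ has norm at most $C\sqrt d$. By \eqref{eq:quad} and
Cauchy--Schwarz, followed by \eqref{eq:third} and \eqref{eq:Q},
\[
 \Big|\sum_l\EE[z_l\,\xi^TA_l\xi]\Big|
 \le\frac{\gamma^2}{d^2}\big|\EE[\bar r^2\,\xi\cdot Q^{1/2}y]\big|
 +\frac{CL^2M^2}{d^2}\big(\EE\|z\|^2\big)^{1/2}
 \le\frac{CL^2M^2}{d^2}\sqrt\varphi .
\]
As $L^2M^2\le\sigma^2\sqrt d$, the term $j=1$ is at most $Cp\,\sigma^4\varphi d^{-3}$.

\emph{The terms $j\ge2$.} Their sum is at most
$\EE[|\zeta\cdot\zeta'|^2|pJ|^2e^{p|J|}]$. The event on which
$|\zeta\cdot\zeta'|\le\ell^2\alpha$ and $p|J|\le1$ fails with probability at most
$4e^{-\ell^2}$. By Cauchy--Schwarz and the $\psi_1$ bounds, its complement
contributes at most $C\alpha^2e^{-\ell^2/2}$. By \eqref{eq:J}, the event itself
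contributes $\lesssim\alpha^2\|J\|_2^2\lesssim\sigma^4\varphi^2d^{-3}$.
\end{proof}

\subsection{Replacing one increment}

Fix $k\ge i$, and let $\nu_U$ be the density of $\mathcal N(0,U)$, extended to
complex arguments. For $y\in\mathbb C^d$,
\[
 \nu_U(z-Dy)=\nu_U(z)\,e_y(z),\qquad e_y(z)=\exp\big(y^TDU^{-1}z-\tfrac12y^TQy\big).
\]
If $Z_k\sim\mathcal N(0,U)$, then $\|e_y(Z_k)\|_2=\exp(\frac12\bar y^TQy)$. The
vector $\xi$ is bounded and $\|G\|\|Q\|\le CR^2/(d\sigma^2)\to0$. Hence the
averages over $\zeta$ below, denoted by $\EE_\zeta$, converge absolutely, both
pointwise and in $L^2$, even with polynomial factors. This justifies the exchanges
of integrals and derivatives that follow.

A Gaussian integration gives $\EE\,\nu_U(z-\sqrt{-1}\,Dg)=\nu_{U-DGD}(z)$.
Consequently
\begin{equation}\label{eq:density}
 D\xi+W^i_k\quad\text{has density}\quad
 \EE_\zeta\,\nu_U(z-D\zeta)=\nu_U(z)\,\EE_\zeta\,e_\zeta(z).
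\end{equation}

The function $e_y$ generates the Hermite polynomials. The product of the
components of $e_y(Z_k)$ and $e_{y'}(Z_k)$ in the $j$-th Wiener chaos has mean
$(y^TQy')^j/j!$. Let $\pi$ be a polynomial with real coefficients and let
$s\in[0,1]$. Then $f=\EE_\zeta[\pi(\zeta)e_{s\zeta}(Z_k)]$ is real, and its chaos
components $f_j$ satisfy
\begin{equation}\label{eq:chaos}
 \|f_j\|_2^2=\frac{s^{2j}}{j!}\,\EE\big[\pi(\zeta)\pi(\zeta')J^j\big].
\end{equation}
We combine this with Nelson's hypercontractive inequality \cite{Nel}. It states
that, for $p\ge2$ and any square integrable function $f=\sum_jf_j$ of a Gaussian
vector,
\begin{equation}\label{eq:nelson}
 \|f\|_p^2\le\sum_j(p-1)^j\|f_j\|_2^2 .
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:swap}, part (i)]
Expand $s\mapsto\EE_\zeta\,\nu_U(z-sD\zeta)$ to second order with integral
remainder. The first order term vanishes because $h_1=0$. Integrate against $F$,
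and integrate by parts twice. By \eqref{eq:density},
\[
 \EE F(D\xi+W^i_k)-\EE F(Z_k)=\int_0^1(1-s)\,
 \EE\tr\Big(D\nabla^2F(Z_k)D\ \EE_\zeta\big[\zeta\zeta^Te_{s\zeta}(Z_k)\big]\Big)\dif s .
\]
Applying \eqref{eq:chaos} to each entry shows that
$\EE\|\EE_\zeta[\zeta\zeta^Te_{s\zeta}(Z_k)]\|_{\HS}^2\le\beta_k$. By
Cauchy--Schwarz, the difference is at most $\sqrt{d\beta_k}\,\sup\|D\nabla^2FD\|$
in modulus. As $Z_k$ has the law of $Dg+W^i_k$, Lemma \ref{lem:overlap} completes
the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:swap}, part (ii)]
We work in an eigenbasis of $K$, in which $S$ and all the $U_k$ are diagonal.

\emph{Construction.} Let $\Upsilon_v$, $i\le v\le n+1$, be the piecewise linear
interpolation of $\Upsilon_k=U_k^{-1}$, $i\le k\le n$, and $\Upsilon_{n+1}=0$. It
is decreasing in $v$. Under $\PP$, let $\Theta_v$ be a continuous centered Gaussian
process with independent increments, run backward from $\Theta_{n+1}=0$, with
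$\Cov\Theta_v=\Upsilon_v$. Put $Z_k=U_k\Theta_k$. For $k\le k'$ we have
$\EE Z_kZ_{k'}^T=U_k$, so $Z$ has the law of $(Dg+W^i_k)_{k\geq i}$. Define
\[
 \cM_v=\EE_\zeta\,e^{D\zeta\cdot\Theta_v-\frac12\zeta^TD\Upsilon_vD\zeta},\qquad
 \cG_v=\EE_\zeta\Big[D\zeta\;e^{D\zeta\cdot\Theta_v-\frac12\zeta^TD\Upsilon_vD\zeta}\Big].
\]
In backward time these are real continuous martingales, with $\cM_{n+1}=1$ and, by
It\^o's formula, $\dif\cM=\cG\cdot\dif\Theta$. At integer times,
$\cM_k=\EE_\zeta e_\zeta(Z_k)$ and $\cG_k=\EE_\zeta[D\zeta\,e_\zeta(Z_k)]$.

By \eqref{eq:density}, $\cM_i$ is the ratio of the densities of $D\xi+W^i_i$ and
$Dg+W^i_i$, evaluated at $Z_i$. In particular $\cM$ is positive. The later
increments of $Z$ are independent of $Z_i$. Hence, under $\PP'=\cM_i\cdot\PP$, the
sequence $Z$ has the law of $(D\xi+W^i_k)_{k\geq i}$. By Girsanov's theorem,
\[
 \tilde\Theta_v=\Theta_v-\int_v^{n+1}(-\dot\Upsilon_s)\frac{\cG_s}{\cM_s}\dif s
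\]
has under $\PP'$ the law that $\Theta$ has under $\PP$. Our coupling is
$(Z,\tilde Z)$ under $\PP'$, where $\tilde Z_k=U_k\tilde\Theta_k$. It depends
measurably on the law of $\xi$.

\emph{Estimate.} The diagonal matrices $U_k(-\dot\Upsilon_s)$ are nonnegative, and
their integral over $s\in[k,n+1]$ is $I$. Each coordinate of $Z_k-\tilde Z_k$ is
thus an average of that coordinate of $\cG_s/\cM_s$ over $s\ge k$. On the event
$\inf\cM\ge\frac12$, we get
\[
 \|S^{k-i}(Z_k-\tilde Z_k)\|^2\le4\Xi_k,\qquad
 \Xi_k=\sum_{l=1}^d\sup_{s\ge k}\big|(S^{k-i}\cG_s)_l\big|^2 .
\]
We bound $\Xi_k$ under $\PP$. Apply the inequalities of Minkowski and Doob, and
then \eqref{eq:chaos} and \eqref{eq:nelson}. Since $h_1=0$, this gives
\begin{align*}
 \|\Xi_k\|_{p/2}\le4\sum_l\|(S^{k-i}\cG_k)_l\|_p^2
 &\le4\sum_{j\ge1}\frac{p^j}{j!}
 \big\|\big(S^{k-i}D\otimes(Q_k^{1/2})^{\otimes j}\big)h_{j+1}\big\|_{\HS}^2\\
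 &\le4p\,\omega_{k-i}\|Q_k\|\beta_k
 \lesssim\Big(\frac{\sigma\,\omega_{k-i}\varphi_{ik}}d\Big)^2 .
\end{align*}
The last step uses \eqref{eq:Q} and Lemma \ref{lem:overlap}. In the same way,
\[
 \big\|\sup_v|\cM_v-1|\big\|_p^2
 \le4\sum_{j\ge2}\frac{p^j}{j!}\big\|(Q_i^{1/2})^{\otimes j}h_j\big\|_{\HS}^2
 \le4p^2\|Q_i\|^2\beta_i\lesssim\frac{\varphi_{ii}^2}d\lesssim L^{-8},
\]
because $\varphi_{ii}\le1+R^2/\sigma^2\le2\sqrt d/L^4$.

Recall that $p=\ell^2$. By Markov's inequality, w.o.p. under $\PP$ we have
$\inf\cM\ge\frac12$ and $\Xi_k\le e\|\Xi_k\|_{p/2}$ for all $k$. Finally,
$\PP'(E)\le\|\cM_i\|_2\,\PP(E)^{1/2}\le2\,\PP(E)^{1/2}$ for every event $E$. So the
same bounds hold w.o.p. under $\PP'$.
\end{proof}

\subsection{Optimality of the exponents}

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
Take $\gamma=1$, $\delta=0$, $w=0$, $\tx=0$, and let $x_0$ be the first basis
vector. Let $\Pi$ project onto the last $d-1$ coordinates. Put $u=a=\chi\Omega s$,
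where $\Omega=\operatorname{diag}(1,d^{-1/4},\dots,d^{-1/4})$, the vector $s$ is
uniform on $\{\pm1\}^d$, and $\chi$ is independent and uniform on $\{0,1\}$. Then
$K=\Omega^2/2$, $m_t=e^{-t/2}x_0$ and $\int_0^1\cP(m_t)\dif t=c_*$.

We first check Assumption \ref{a:tails}. The vector $a$ is subgaussian with an
absolute constant, and
\[
 a^TAa-\tr(KA)=\chi\big(s^T\Omega A\Omega s-\tr(\Omega^2A)\big)+(\chi-\tfrac12)\tr(\Omega^2A).
\]
The last term is at most $\|A\|_{\HS}$ in modulus, since
$\|\Omega^2\|_{\HS}^2\le2$. For $t\ge2\|A\|_{\HS}$, the required tail bound follows
for large $d$ from the Hanson--Wright inequality for $s$
\cite[Theorem 6.2.1]{Ver}, which is the same bound with absolute constants in
place of the powers of $d$. For smaller $t$ the right side exceeds $1$.

Since $\|a\|^2\le1+\sqrt d\le d$, we have $\|x_k\|\le1$. The martingale increments
of SGD have second moment $O(d^{-3/2})$, so $\EE\|x_k-m_{t_k}\|^2\le Cd^{-1/2}$
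for $k\le d$. As $r_k=0$ whenever $\chi_k=0$,
\[
 \sqrt d\,\|\Pi x_d\|^2=\sum_{k=1}^d\frac2{\sqrt d}\,r_k\,a_k\cdot\Pi x_{k-1}
 +\frac{d-1}{d^2}\sum_{k=1}^dr_k^2 .
\]
The terms of the first sum have conditional mean $-\|\Pi x_{k-1}\|^2/d$ and
conditional variance $O(d^{-3/2})$. Since $\Pi m_t=0$, this sum tends to $0$ in
probability. In the second sum, $\EE_{k-1}r_k^2=2\cP(x_{k-1})$ and
$\EE_{k-1}r_k^4\le C$. So the second term tends to $2c_*$.

For the diffusion, It\^o's formula and Gronwall's inequality give
$\sup_{t\le1}\EE\|X_t\|^4\le C$. Hence
$\EE\|X_t-m_t\|^2\le C\tr K/d\le Cd^{-1/2}$ for $t\le1$. By It\^o's formula again,
\[
 \sqrt d\,\|\Pi X_1\|^2=\int_0^1\Big(\frac{d-1}d\,\cP(X_t)-\|\Pi X_t\|^2\Big)\dif t+\mathcal E,
\]
where $\mathcal E$ is a stochastic integral of variance $O(d^{-1/2})$. The right
side tends to $c_*$ in probability. The last assertion of the proposition follows
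from $\|x_d-X_1\|\ge\|\Pi x_d\|-\|\Pi X_1\|$.
\end{proof}

\end{document}
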